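\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\title{\bf Swap Regret by Gossip:\\ Memoryless Agents Fail and One Remembered Arm Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ anonymous agents that repeatedly choose among $K$ arms and learn by
observing randomly sampled peers. We ask whether the group can have vanishing swap
regret, the guarantee that leads to correlated equilibrium, when no agent keeps
statistics. For memoryless agents the answer is no. If $K\ge3$, every memoryless rule
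that samples a bounded number of peers has swap regret at least $cT$ against some
adversary, where $c>0$ is independent of the rule, of $n$ and of the horizon $T$. The
mean dynamics of every such rule also stay away from correlated equilibrium in some
fixed symmetric game. If each agent may remember one additional arm, the answer is yes.
We give a time-independent rule that observes one peer per round and has swap regret
$\widetilde O\big(\sqrt K\,T^{3/4}+(K^5/n)^{1/6}T\big)$ against every adaptive
adversary.
\end{abstract}

\section{Introduction}\label{sec:intro}

A group can learn even when its members keep no records. If individuals tend to copy
successful peers, the popularity of an option summarizes its past performance. This
mechanism is a standard model of social learning, and it is attractive for networks of
very simple devices. It is natural to ask which guarantees of online learning it can
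deliver.

Suppose that in each round every agent picks an arm and collects its reward. It then
looks at a random peer and decides what to pick next. All agents follow the same rule,
and they have no identities, clocks or counters. The fraction of agents on each arm acts
as the mixed strategy of a single learner, and we measure the regret of that learner.

External regret compares a learner with the best fixed arm. Swap regret compares it with
the best way of replacing each arm by another. Vanishing swap regret makes empirical
play converge to the set of correlated equilibria \cite{FV,HM00}. For a centralized
learner and large $T$, the optimal swap regret is $\Theta(\sqrt{KT\log K})$
\cite{BM,Ito}. The known algorithms store much more than the current mixed strategy.
They keep a number for each pair of arms \cite{HM00,CL,SL,BM}, or they run a hierarchy
of learners on separate clocks \cite{PR,DDFG}.

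The papers \cite{CKV,SZL,LA} studied learning by agents with little or no memory. The
papers \cite{CKV,SZL} considered stationary Bernoulli rewards. The paper \cite{LA},
which is closest to this one, formalized memoryless and time-independent protocols. For
adversarial rewards it obtained external regret $O(\sqrt{T\log K})$ when $n$ is
exponential in $T$, and it asked what other protocols of this class can achieve. None of
these papers bounds swap regret.

The papers \cite{V07,V08,Phi} studied the corresponding question for evolutionary
dynamics, which describe infinite populations of such agents \cite{Sandholm}. The
replicator dynamics have strong regret guarantees in $2\times2$ games \cite{Phi}. In
$4\times4$ games, however, they can eliminate every strategy used in correlated
equilibrium \cite{V07}, and so can several broad classes of dynamics \cite{V08}. These
results leave open whether some other rule works, perhaps one that is not monotone in
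payoffs, treats arms unequally, or acts on several time scales.

We settle whether such populations can have vanishing swap regret. No memoryless rule
that samples a bounded number of peers can, however it is tuned and however large the
population is. A rule in which each agent remembers one more arm can, with a population
and a horizon that are polynomial in $K$ and in the inverse of the target accuracy.

Section~\ref{sec:problem} defines the model and Section~\ref{sec:alg} gives the
protocol. Section~\ref{sec:analysis} bounds its regret.
Section~\ref{sec:memoryless} proves the lower bound for memoryless protocols,
Section~\ref{sec:selfplay} treats fixed games, and Section~\ref{sec:compare} compares
the results with earlier ones. Section~\ref{sec:discussion} discusses their limits and
Section~\ref{sec:conclusions} concludes.

\section{Problem Formulation}\label{sec:problem}

There are $n$ agents and $K\ge2$ arms. Let $\Delta$ be the simplex on
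$[K]=\{1,\dots,K\}$, with vertices $e_1,\dots,e_K$, and let $\one$ be the all-ones
vector. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the corresponding
operator norm.

Each agent has a state in a finite set, and the state determines the arm it plays.
Initial states are independent. Let $x_t\in\Delta$ be the empirical distribution of the
arms played in round $t$. The round proceeds as follows.
\begin{enumerate}
\item An adversary chooses $g_t\in[0,1]^K$. Each agent on arm $i$ receives $g_t(i)$.
\item Each agent samples $s$ \emph{partners} independently and uniformly from the $n$
agents, and sees their states and rewards.
\item Each agent draws its next state, using independent randomness. The law of the next
state depends only on the states and rewards of the agent and its partners.
\end{enumerate}
The rule in the last step is the \emph{protocol}. It is the same for all agents and all
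rounds, but it may be tuned to $n$, $K$ and $T$. The case $s=1$ is the gossip model. A
protocol is \emph{memoryless} if the state of an agent is just its arm \cite{LA}. Unless
we say otherwise, the adversary knows the protocol and the whole history, including the
current states.

The swap regret of the group is
\begin{equation}\label{eq:regret}
R(T)=\E\max_{\phi:[K]\to[K]}\sum_{t=1}^T\sum_{i=1}^K
x_t(i)\big(g_t(\phi(i))-g_t(i)\big).
\end{equation}
Constant maps $\phi$ give the external regret, which is therefore at most $R(T)$.

We also consider a group that plays against itself. A \emph{symmetric game} with random
payoffs assigns to each opposing arm $j$ a law $P_j$ on $[0,1]^K$. Let $U(i,j)$ be the
mean of coordinate $i$ under $P_j$. In self-play, $g_t$ is drawn from
$\sum_jx_t(j)P_j$. A symmetric distribution $\pi$ on $[K]^2$ is a correlated equilibrium
exactly when
\[
\gap(\pi)=\max_\phi\sum_{i,j}\pi(i,j)\big(U(\phi(i),j)-U(i,j)\big)
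\]
is zero. The \emph{mean dynamics} of a protocol are the differential equation whose
right-hand side is the expected one-round change of the distribution of states in
self-play. For a solution with arm distribution $x(t)$, the empirical play is
$\pi_T=\frac1T\int_0^Tx(t)x(t)^{\top}dt$.

\section{Algorithm}\label{sec:alg}

Our protocol has $s=1$ and $K+K^2$ states. A \emph{free} agent, in state
$\langle i\rangle$, plays $i$ and remembers nothing. A \emph{marked} agent, in state
$\langle i\to j\rangle$, plays $j$ and remembers $i$. It advertises that $i$ should be
replaced by $j$. Given an accuracy $\varepsilon\in(0,1/2]$, set
\[
\gamma=\frac{\varepsilon^2}{K},\qquad
\eta=\frac{\varepsilon\gamma}{10},\qquad
\lambda=\frac{\eta\varepsilon}{K}.
\]
Note that $\lambda\varepsilon=\eta\gamma$. Let $\nu$ be the law that gives mass
$\varepsilon/K^2$ to each marked state and mass $(1-\varepsilon)/K$ to each free state.

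\begin{assumption}\label{asm:n}\normalfont
The initial states are drawn from $\nu$, and $n\ge K^3/\eta^2=100K^5/\varepsilon^6$.
\end{assumption}

\begin{definition}[Update Rule]\label{def:rule}\normalfont
In round $t$ each agent makes at most one of the following moves. With the remaining
probability it keeps its state.
\begin{enumerate}
\item \emph{Follow.} An agent $\langle i\rangle$ with partner $\langle i\to j\rangle$
moves to $\langle j\rangle$ with probability $1/2$.
\item \emph{Join.} An agent $\langle i\rangle$ with partner $\langle i\to j\rangle$
moves to $\langle i\to j\rangle$ with probability $\eta g_t(j)$.
\item \emph{Return.} An agent $\langle i\to j\rangle$ with partner $\langle i\rangle$
moves to $\langle i\rangle$ with probability $\eta(g_t(i)+\varepsilon)$.
\item \emph{Explore.} A free agent moves to a uniformly random free state with
probability $\gamma$.
\item \emph{Reset.} Any agent redraws its state from $\nu$ with probability $\lambda$.
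\end{enumerate}
\end{definition}

These probabilities sum to at most one, and the only reward they use is the partner's.
Joining and returning make the number of agents in state $\langle i\to j\rangle$ grow
exponentially in the regret for not replacing $i$ by $j$. The centralized algorithms of
\cite{CL,SL} keep such weights and play a stationary distribution of the Markov chain
that the weights define. Here the free agents run that chain by following, much as a
single player does in regret matching \cite{HM00}. We must show that this works although
the weights are noisy head counts, nobody normalizes them, and the agents who store them
also incur regret.

\section{Performance Analysis}\label{sec:analysis}

Let $q_t(i)$ and $m_t(i,j)$ be the fractions of agents in states $\langle i\rangle$ and
$\langle i\to j\rangle$. Put
\[
\mu_t=\sum_{i,j}m_t(i,j),\qquad r_t(i,j)=q_t(i)\big(g_t(j)-g_t(i)\big).
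\]
Marked agents contribute at most $\mu_t$ to round $t$ of \eqref{eq:regret}. Hence
\begin{equation}\label{eq:split}
R(T)\le\sum_{i=1}^K\E\max_j\sum_{t=1}^Tr_t(i,j)+\sum_{t=1}^T\E\mu_t .
\end{equation}
Let $\E_t$ denote expectation given the history up to and including the states and
rewards of round $t$. Under this conditioning the next states are independent.
Definition~\ref{def:rule} gives
\begin{equation}\label{eq:drift}
\E_tm_{t+1}(i,j)=m_t(i,j)\big(1+\zeta_t(i,j)\big)+\frac{\lambda\varepsilon}{K^2},
\qquad
\zeta_t(i,j)=\eta\big(r_t(i,j)-\varepsilon q_t(i)\big)-\lambda,
\end{equation}
and $-2\eta\le\zeta_t(i,j)\le\eta$.

We begin with the first sum in \eqref{eq:split}. A head count can fall to zero, so we
control it through a negative moment.

\begin{lemma}\label{lem:moment}
Let $X$ be a sum of independent Bernoulli variables, $k\ge0$ of which have success
probability at least $\rho\in(0,1]$. Then
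\[
\E\frac1{1+X}\le\frac{k+2}{(k+1)(\E X+2\rho)} .
\]
\end{lemma}

\begin{proof}
If the success probabilities are $p_l$, then $\E\frac1{1+X}=\int_0^1\prod_l(1-p_lh)\,dh$.
For the $k$ given indices use $1-p_lh\le(1-\rho h)e^{-(p_l-\rho)h}$. For the others use
$1-p_lh\le e^{-p_lh}$. Rescaling $h$ by $\rho$ and enlarging the range of integration
gives
\[
\E\frac1{1+X}\le\frac{I_k}{\rho},\qquad
I_k=\int_0^1(1-h)^ke^{-\tau h}dh,\qquad \tau=\frac{\E X}{\rho}-k\ge0 .
\]
Integration by parts gives $(k+1)I_k=1-\tau I_{k+1}$. The functions $1-h$ and
$e^{-\tau h}$ are both nonincreasing. Chebyshev's association inequality for the density
$(k+1)(1-h)^k$ therefore gives $I_{k+1}\ge\frac{k+1}{k+2}I_k$. Thus
$(k+1)I_k\le(k+2)/(k+2+\tau)$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:pairs}
Under Assumption~\ref{asm:n},
\[
\sum_{i=1}^K\E\max_j\sum_{t=1}^Tr_t(i,j)\le
\frac K\eta\log\frac{K^3}{\varepsilon}+3\varepsilon T .
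\]
\end{lemma}

\begin{proof}
Fix $(i,j)$, and write $k_t=nm_t(i,j)$ and $\zeta_t=\zeta_t(i,j)$. Each of the $k_t$
agents in state $\langle i\to j\rangle$ stays there with probability at least
$\rho=1-2\eta$. Assumption~\ref{asm:n} gives $n\lambda\varepsilon/K^2\ge6\eta$. By
\eqref{eq:drift},
\[
\E_tk_{t+1}+2\rho\ge k_t(1+\zeta_t)+2+2\eta\ge(k_t+2)(1+\zeta_t).
\]
Lemma~\ref{lem:moment} now shows that $(1+k_t)^{-1}\prod_{t'<t}(1+\zeta_{t'})$ is a
supermartingale. The count $k_1$ is binomial with parameters $n$ and $\varepsilon/K^2$,
so $\E(1+k_1)^{-1}\le K^2/(\varepsilon(n+1))$. Since $k_{T+1}\le n$, we obtain
$\E\prod_{t\le T}(1+\zeta_t)\le K^2/\varepsilon$. Summing over $j$ and applying Jensen's
inequality,
\[
\E\max_j\sum_{t=1}^T\log\big(1+\zeta_t(i,j)\big)\le\log\frac{K^3}{\varepsilon}.
\]
As in the analysis of Prod \cite{CMS}, use
$\log(1+\zeta)\ge\zeta-\zeta^2\ge\zeta-4\eta^2$. This gives
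\[
\E\max_j\sum_tr_t(i,j)\le\frac1\eta\log\frac{K^3}{\varepsilon}
+\varepsilon\sum_t\E q_t(i)+\Big(\frac\varepsilon K+4\eta\Big)T .
\]
Sum over $i$, and use $\sum_iq_t(i)\le1$ and $4K\eta\le\varepsilon$.
\end{proof}

We turn to the second sum in \eqref{eq:split}. Marked agents multiply in total only
while there is a net flow of free agents toward better arms. That flow dies out as the
free agents approach their stationary distribution. The next proof combines these two
facts in one potential.

\begin{lemma}\label{lem:mass}
Under Assumption~\ref{asm:n}, $\sum_{t=1}^T\E\mu_t\le4K/\eta+8\varepsilon T$.
\end{lemma}

\begin{proof}
We drop the index $t$ and use primes for round $t+1$. Let
$Z=\sum_{i,j}q(i)m(i,j)$ and $L=Z+\mu/K$. Define linear maps on $\mathbb R^K$ by
\[
G^0_mh=\frac12\sum_{i,j}m(i,j)h(i)(e_j-e_i),\qquad
G_mh=G^0_mh+\gamma\Big(\frac{\langle h,\one\rangle}{K}\one-h\Big).
\]
Then $v=G_mq$ is the expected change in $q$ caused by following and exploring. Also
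$\|G_mh\|_1\le(\mu+2\gamma)\|h\|_1$ for every $h$.

The coordinates of $G^0_mq$ sum to zero and $g\in[0,1]^K$. Therefore
\[
\sum_{i,j}m(i,j)r(i,j)=2\langle G^0_mq,g\rangle\le\|G^0_mq\|_1\le\|v\|_1+2\gamma .
\]
Summing \eqref{eq:drift} over $(i,j)$ and using $\lambda\varepsilon=\eta\gamma$ gives
\begin{equation}\label{eq:mu}
\E_t\mu'\le\mu+\eta\big(\|v\|_1+3\gamma-\varepsilon L\big).
\end{equation}

Next write $q'=q+v+d+\xi$, where $d$ is the expected change caused by joining, returning
and resetting, and $\E_t\xi=0$. We have $\|d\|_1\le2\eta Z+2\lambda$. By independence,
the conditional variance of $q'(i)$ is at most $\E_tq'(i)/n$. Hence
$\E_t\|\xi\|_1\le\sqrt{K/n}\le\eta/K$, and so $\E_t\|d+\xi\|_1\le2\eta Z+2\eta/K$. Now
\[
v'=(I+G_m)v+G_m(d+\xi)+(G_{m'}-G_m)q' .
\]
We bound the three terms in order.

Since $\langle v,\one\rangle=0$, the first term equals $((1-\gamma)I+G^0_m)v$. This
matrix has nonnegative entries and column sums $1-\gamma$. The first term thus has
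$\ell_1$ norm at most $(1-\gamma)\|v\|_1$.

The second term has expected $\ell_1$ norm at most
$(\mu+2\gamma)(2\eta Z+2\eta/K)\le2\eta L+6\eta\gamma$.

The third term has $\ell_1$ norm at most $\|m'-m\|_1$. Counting the agents that enter or
leave marked states gives
\[
\E_t\|m'-m\|_1\le\eta Z+\eta(1+\varepsilon)Z+\lambda\mu+\lambda\varepsilon
\le3\eta L+\eta\gamma .
\]
Together these bounds give
\begin{equation}\label{eq:v}
\E_t\|v'\|_1\le(1-\gamma)\|v\|_1+5\eta L+7\eta\gamma .
\end{equation}

Let $\Psi=\mu/\eta+\|v\|_1/\gamma\ge0$. Since $5\eta/\gamma=\varepsilon/2$ and
$7\eta\le\gamma$, inequalities \eqref{eq:mu} and \eqref{eq:v} give
\begin{equation}\label{eq:psi}
\E_t\Psi'-\Psi\le4\gamma-\varepsilon L/2 .
\end{equation}
Initially $\E\Psi_1\le\varepsilon/\eta+(\varepsilon+2\gamma)/\gamma\le2\varepsilon/\eta$.
Summing \eqref{eq:psi} gives $\sum_t\E L_t\le4/\eta+8\gamma T/\varepsilon$. The lemma
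follows from $\mu_t\le KL_t$.
\end{proof}

We can now state the guarantee of the protocol.

\begin{theorem}\label{thm:upper}
Let $\varepsilon\in(0,1/2]$ and let Assumption~\ref{asm:n} hold. For every adversary and
every $T$, the protocol of Definition~\ref{def:rule} satisfies
\[
R(T)\le11\varepsilon T+\frac{10K^2}{\varepsilon^3}\Big(4+\log\frac{K^3}{\varepsilon}\Big).
\]
In particular, for all $n$, $K$ and $T$, a suitable $\varepsilon$ gives
\[
R(T)=O\Big(\sqrt K\,T^{3/4}\log^{1/4}(KT)+(K^5/n)^{1/6}\,T\Big).
\]
\end{theorem}

\begin{proof}
The first bound follows from \eqref{eq:split} and Lemmas~\ref{lem:pairs}
and~\ref{lem:mass}. For the second, let $\varepsilon$ be the larger of
$(K^2\log(KT)/T)^{1/4}$ and $(100K^5/n)^{1/6}$. If this exceeds $1/2$, use $R(T)\le T$.
\end{proof}

\begin{remark}\normalfont
The adversary may see the current states, so Theorem~\ref{thm:upper} applies to games.
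In self-play, Azuma's inequality and a union bound over the $K^K$ maps $\phi$ give
$\E\gap(\frac1T\sum_tx_tx_t^\top)\le R(T)/T+O(\sqrt{K\log K/T})$. In a general finite
game, represent each player by its own population, and let its rewards be the expected
payoffs against the other populations. In the time average of the product of the
populations' distributions, each player then has expected gain at most $R(T)/T$ from its
best swap.
\end{remark}

\subsection{Memoryless Protocols}\label{sec:memoryless}

From now on $K\ge3$ and $s$ are fixed. The constant $C$, and all constants in
$O(\cdot)$, depend only on $K$ and $s$. Put
\[
H=\{h\in\mathbb R^K:\langle h,\one\rangle=0\},\qquad
\Delta^\circ=\{z\in\Delta:\min_iz(i)\ge\tfrac1{2K}\},\qquad\beta=\tfrac1{4K}.
\]

Fix a memoryless protocol. Given $x_t=x$ and $g_t=g$, the expected value of
$x_{t+1}-x_t$ is a vector $f_g(x)\in H$. Summing over the arms of an agent and its
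partners shows that $f_g$ is a polynomial of degree at most $s+1$ with coefficients
$O(1)$.

For $u\in H$ with $\|u\|_1\le1/2$, define a law on $\{0,1\}^K$ by
\[
D_u(g)=2^{-K}\Big(1+2\sum_iu(i)(2g(i)-1)\Big).
\]
It has mean $\frac12\one+u$, and it is affine in $u$. Therefore
\begin{equation}\label{eq:affine}
\sum_gD_u(g)f_g(x)=F(x)+A(x)u,
\end{equation}
where $F(x)\in H$ and the linear map $A(x):H\to H$ are polynomials in $x$ of degree at
most $s+1$.

Polynomials $P$ of this degree on the affine hull of $\Delta$ form a finite-dimensional
space, on which all norms are equivalent. Hence
\begin{equation}\label{eq:poly}
\max_\Delta\big(|P|+|\nabla P|+|\nabla^2P|\big)\le C\max_{\Delta^\circ}|P| .
\end{equation}
Define the \emph{speed} of the protocol as
\[
\kappa=\max\Big\{\max_{\Delta^\circ}|F|,\ \max_{\Delta^\circ}\|A\|\Big\}=O(1).
\]
By \eqref{eq:poly}, the maps $F$ and $A$ and their first two derivatives are $O(\kappa)$
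on $\Delta$. The speed can be arbitrarily small, so all estimates below are made
relative to it.

Call a linear map $B:H\to H$ \emph{admissible} if $\|B+I\|\le\beta$. The next lemma says
that admissible maps are swap deviations. The map $B=-I$ corresponds to external regret.

\begin{lemma}\label{lem:dev}
Let $z\in\Delta^\circ$ and let $B$ be admissible. There is a random map
$\phi:[K]\to[K]$ such that, for all $x\in\Delta$ and all $g$,
\[
\langle B(x-z),g\rangle=\E_\phi\sum_ix(i)\big(g(\phi(i))-g(i)\big).
\]
\end{lemma}

\begin{proof}
The affine map $\psi(x)=x+B(x-z)=z+(B+I)(x-z)$ sends $\Delta$ into $\Delta$, because
$|(B+I)(x-z)|\le\sqrt2\beta\le1/(2K)$. Draw each $\phi(i)$ from $\psi(e_i)$.
\end{proof}

The following lemma is the only place where we need three arms.

\begin{lemma}\label{lem:twist}
For every nonzero linear map $A:H\to H$ there are orthonormal $a,b\in H$ and an
admissible $B$ with
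\[
\langle a,BAb\rangle-\langle b,BAa\rangle\ge\beta\|A\| .
\]
\end{lemma}

\begin{proof}
Choose a unit vector $b$ with $|Ab|=\|A\|$. Since $\dim H\ge2$, there is a unit vector
$a\in H$ orthogonal to $b$. Choose its sign so that
$\langle b,Aa\rangle\ge\langle a,Ab\rangle$. Let $Nh=\beta\langle Ab,h\rangle a/\|A\|$
and $B=N-I$. Then $\|N\|=\beta$, $\langle a,NAb\rangle=\beta\|A\|$ and
$\langle b,NAa\rangle=0$.
\end{proof}

The lower bound has two steps. Small external regret forces $F$ to be negligible, so
near a point $z$ the population integrates the rewards. The adversary then moves the
rewards around a small circle. The deviation of Lemma~\ref{lem:twist} gains on every
turn.

\begin{theorem}\label{thm:lower}
For all $K\ge3$ and $s\ge1$ there is $c=c(K,s)>0$ with the following property. For all
$n$ and $T$, and for every memoryless protocol, some adversary with rewards in
$\{0,1\}$ forces
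\[
R(T)\ge cT .
\]
If $n\ge1/c$, the adversary needs to see only earlier rounds. If $n\ge c^{-T}$, a fixed
reward sequence suffices.
\end{theorem}

\begin{proof}
Let $\theta>0$ be sufficiently small in terms of $K$ and $s$. The constants in
$O(\cdot)$ do not depend on $\theta$. Let $\mathcal F_t$ be the information that the
adversary uses in round $t$. In the three cases of the theorem, this is respectively the
whole history including $x_t$, the arms and rewards of earlier rounds, and only the
rewards of earlier rounds. Put $\bar x_t=\E[x_t\mid\mathcal F_t]$. Each adversary below
chooses an $\mathcal F_t$-measurable $u_t$ and draws $g_t$ from $D_{u_t}$ with fresh
randomness.

If $c\le\theta^{12}/C$ for a large enough $C$, then in all three cases
\begin{equation}\label{eq:var}
\E|x_t-\bar x_t|^2\le\theta^{12}\qquad(t\le T).
\end{equation}
In the first case the left side is zero. In the second it is at most $1/n$, by
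conditional independence. In the third the rewards are independent of the agents'
randomness. Given the rewards, each round applies an $O(1)$-Lipschitz map and adds
centered noise of variance at most $1/n$, so the left side is at most $C^T/n$. In this
last case a lower bound for the random reward sequence also holds for one of its
realizations.

Suppose, for a contradiction, that every such adversary gives $R(T)\le\theta^{12}T$. For
random sequences write $\langle h,h'\rangle_T=\frac1T\sum_t\E\langle h_t,h'_t\rangle$
and $\|h\|_T^2=\langle h,h\rangle_T$. For $z\in\Delta^\circ$ put $y_t=\bar x_t-z$.
Lemma~\ref{lem:dev} and \eqref{eq:affine} give
\begin{align}
\langle By,u\rangle_T&\le\theta^{12}\quad\text{for every admissible }B,\label{eq:noswap}\\
\E x_{t+1}-\E x_t&=\E\big[F(x_t)+A(x_t)u_t\big].\label{eq:dyn}
\end{align}

\emph{Step 1: holding the population near a point.} Fix $z\in\Delta^\circ$ and play
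$u_t=-y_t/4$. Taking $B=-I$ in \eqref{eq:noswap} gives $\|y\|_T\le2\theta^6$. By
\eqref{eq:var}, $\|x-z\|_T\le3\theta^6$. Averaging \eqref{eq:dyn} over $t$ gives
\begin{equation}\label{eq:Fz}
|F(z)|=O(\kappa\theta^6+1/T).
\end{equation}

To bound $1/T$, choose $z\in\Delta^\circ$ with $|\E x_1-z|\ge1/3$. Such a point exists
because $\Delta^\circ$ has diameter $1/\sqrt2$. By \eqref{eq:dyn}, $\E x_t$ moves by
$O(\kappa)$ per round. Thus $|\E y_t|\ge1/6$ in at least $\min\{T,1/(C\kappa)\}$ rounds,
and
\[
4\theta^{12}T\ge\tfrac1{36}\min\{T,1/(C\kappa)\}.
\]
For small $\theta$ the minimum cannot be $T$. Hence $\kappa>0$ and
$1/T=O(\kappa\theta^{12})$. Since \eqref{eq:Fz} holds for every $z\in\Delta^\circ$,
\eqref{eq:poly} now gives
\begin{equation}\label{eq:small}
1/T=O(\kappa\theta^{12}),\qquad\max_\Delta|F|=O(\kappa\theta^6).
\end{equation}
It follows that some $z\in\Delta^\circ$ has $\|A(z)\|=\kappa$. Fix this $z$, write
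$A_z=A(z)$, and apply Lemma~\ref{lem:twist} to $A_z$ to obtain $a$, $b$ and $B$.

\emph{Step 2: rotating the rewards.} By \eqref{eq:small}, there is a multiple $\omega$
of $2\pi/T$ in $[\theta\kappa,2\theta\kappa]$. For small $\theta$ we have $\omega\le1$.
With $\ii=\sqrt{-1}$, play
\[
u_t=w_t-\theta^2y_t,\qquad
w_t=\theta^4\,\mathrm{Re}\big((a+\ii b)e^{\ii\omega t}\big).
\]
Here $|w_t|=\theta^4$ and $\|u_t\|_1\le1/2$. Using the map $-I$ in \eqref{eq:noswap}
gives $\theta^2\|y\|_T^2\le\theta^4\|y\|_T+\theta^{12}$. Hence
\begin{equation}\label{eq:confine}
\|y\|_T\le2\theta^2,\qquad\|x-z\|_T\le3\theta^2,\qquad\|u\|_T\le3\theta^4 .
\end{equation}

For a sequence $h$ let $\hat h=\frac2T\sum_t\E[h_t]e^{-\ii\omega t}$. Since
$\sum_te^{2\ii\omega t}=0$, we have $\hat w=\theta^4(a+\ii b)$ and
$\hat u=\hat w-\theta^2\hat y$. By Cauchy--Schwarz and \eqref{eq:confine},
\[
\frac1T\sum_t\E\big|(A(x_t)-A_z)u_t\big|=O(\kappa\theta^6).
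\]
Multiply \eqref{eq:dyn} by $\frac2Te^{-\ii\omega t}$ and sum by parts. Using
\eqref{eq:small} for the boundary terms and for $F$, we obtain
\[
(e^{\ii\omega}-1)\hat y=A_z\hat u+O(\kappa\theta^6).
\]
We have $|e^{\ii\omega}-1|\ge\theta\kappa/2$, so
$|\hat y|\le O(\theta^3)+2\theta|\hat y|$. Thus $\hat y=O(\theta^3)$. Since
$e^{\ii\omega}-1=\ii\omega+O(\omega^2)$ and $\omega=O(\theta)$, it follows that
\begin{equation}\label{eq:response}
\hat u=\hat w+O(\theta^5),\qquad
\hat y=\frac{A_z\hat w}{\ii\omega}+O(\theta^4).
\end{equation}

Write $y_t=\mathrm{Re}(\hat ye^{\ii\omega t})+y_t^\perp$. Under
$\langle\cdot,\cdot\rangle_T$, the remainder $y^\perp$ is orthogonal to every
deterministic sinusoid of frequency $\omega$. Moreover
$u_t=\mathrm{Re}(\hat ue^{\ii\omega t})-\theta^2y_t^\perp$. Admissibility gives
$\langle Bh,h\rangle\le0$ for all $h\in H$, so
\[
\langle By,u\rangle_T
=\tfrac12\mathrm{Re}(\hat u^*B\hat y)-\theta^2\langle By^\perp,y^\perp\rangle_T
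\ge\tfrac12\mathrm{Re}(\hat u^*B\hat y).
\]
By \eqref{eq:response} and Lemma~\ref{lem:twist},
\[
\mathrm{Re}(\hat u^*B\hat y)
=\frac{\theta^8}{\omega}\big(\langle a,BA_zb\rangle-\langle b,BA_za\rangle\big)
+O(\theta^8)
\ge\frac{\beta\theta^7}{2}-O(\theta^8).
\]
For small $\theta$ this contradicts \eqref{eq:noswap}. Hence some adversary forces
$R(T)>\theta^{12}T\ge cT$.
\end{proof}

\begin{remark}\normalfont
The rule may depend on the rewards in an arbitrary way. It need not be imitative,
monotone, or symmetric in the arms. Independent link failures are covered, because an
agent can simulate them with its own coins. Sampling partners from the other $n-1$
agents is also covered, because this changes only the coefficients of $f_g$.
\end{remark}

\subsection{Self-Play in a Fixed Game}\label{sec:selfplay}

A protocol could fail against an adversary and still find correlated equilibria in every
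fixed game. We rule this out for the mean dynamics.

\begin{theorem}\label{thm:selfplay}
Let $K\ge3$ and $s\ge1$.
\begin{enumerate}
\item[(a)] There is $c=c(K,s)>0$ such that, for every memoryless protocol, there is a
symmetric game with payoffs in $\{0,1\}$ in which the mean dynamics satisfy
$\liminf_T\gap(\pi_T)\ge c$ for at least half of the initial states, measured by volume.
If $\kappa>0$, this holds for almost every initial state.
\item[(b)] In every symmetric game and from every initial state, the mean dynamics of
Definition~\ref{def:rule} satisfy $\limsup_T\gap(\pi_T)\le10\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $c_0=1/(3\sqrt K)$. Given $z\in\Delta^\circ$ and a linear map $M:H\to H$ with
$\|M\|\le c_0$, consider the game $P_j=D_{M(e_j-z)}$. Then $Ux=\frac12\one+M(x-z)$. By
\eqref{eq:affine}, the mean dynamics are
\[
\dot x=V(x)=F(x)+A(x)M(x-z).
\]
They leave $\Delta$ invariant, since $x+V(x)\in\Delta$. By Lemma~\ref{lem:dev}, every
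admissible $B$ satisfies
\[
\gap(\pi_T)\ge\frac1T\int_0^T\langle B(x-z),M(x-z)\rangle\,dt .
\]
By Jensen's inequality, it suffices to find $z$, $M$ and $B$ such that
\begin{equation}\label{eq:goal}
\langle Bh,Mh\rangle\ge c_1|h|^2\ \text{ on }H,\qquad
\liminf_T\frac1T\int_0^T|x-z|\,dt\ge c_1,
\end{equation}
with $c_1>0$ depending only on $K$ and $s$. Let $\theta>0$ again be a small constant.
There are three cases.

\emph{Case 1: $\kappa=0$.} Take $z=\one/K$, $B=-I$ and $M=-c_0I$. Then $V=0$, so
\eqref{eq:goal} holds for all initial states outside a small ball around $z$.

\emph{Case 2: $\kappa>0$, and $|F(z)|\ge\theta\kappa$ for some $z\in\Delta^\circ$.} Take
this $z$, with $B=-I$ and $M=-c_0I$. The time average of $V(x(t))$ tends to zero, and
$|V(x)-F(z)|\le C\kappa|x-z|$. The lower limit in \eqref{eq:goal} is therefore at least
$\theta/C$ for every initial state.

\emph{Case 3: $\max_{\Delta^\circ}|F|<\theta\kappa$.} Choose $z\in\Delta^\circ$ with
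$\|A(z)\|=\kappa$, and take $a$, $b$ and $B$ from Lemma~\ref{lem:twist} applied to
$A(z)$. Put
\[
J=ba^\top-ab^\top,\qquad M=\frac{c_0}{4}(J+\theta I)B .
\]
Then $\|M\|\le c_0$. Since $J$ is antisymmetric,
$\langle Bh,Mh\rangle=c_0\theta|Bh|^2/4\ge c_0\theta|h|^2/16$. By \eqref{eq:poly},
$\dv F=O(\theta\kappa)$, where divergences are taken along $H$. For small $\theta$,
Lemma~\ref{lem:twist} gives
\[
\dv V(z)=\dv F(z)+\tr\big(A(z)M\big)
=\frac{c_0}{4}\tr\big(BA(z)J\big)+O(\theta\kappa)\ge\frac{c_0\beta\kappa}{8}.
\]
The second derivatives of $V$ are $O(\kappa)$, so
\begin{equation}\label{eq:div}
\dv V(x)\ge c_0\beta\kappa/8-C\kappa|x-z|\qquad\text{on }\Delta .
\end{equation}

The flow is injective and maps $\Delta$ into itself. By Liouville's formula, the mean of
$\exp\int_0^T\dv V\,dt$ over a uniform initial state is at most one. For each
$\delta>0$, the initial states with $\int_0^T\dv V\,dt\ge\delta T$ thus have relative
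volume at most $e^{-\delta T}$. Apply the Borel--Cantelli lemma along integer $T$, and
recall that $\dv V$ is bounded. For almost every initial state we obtain
$\limsup_T\frac1T\int_0^T\dv V\,dt\le0$. Together with \eqref{eq:div}, this proves
\eqref{eq:goal}.

(b) The rule is affine in the rewards, so its mean dynamics use $g=Ux$. By
\eqref{eq:drift}, $\dot m(i,j)=m(i,j)\zeta(i,j)+\lambda\varepsilon/K^2$. For $t>0$ we
thus have $0<m(i,j)\le1$ and $\frac{d}{dt}\log m(i,j)\ge\zeta(i,j)$. The time average of
each $\zeta(i,j)$ has nonpositive upper limit, and so
\[
\limsup_T\sum_i\max_j\frac1T\int_0^Tr(i,j)\,dt\le2\varepsilon .
\]
In the notation of Lemma~\ref{lem:mass}, we have $\dot q=v+d$ and
$\dot v=G_mv+G_md+G^0_{\dot m}q$. By convexity,
$\|v+\tau G_mv\|_1\le(1-\tau\gamma)\|v\|_1$ for $\tau\in[0,1]$. The bounds in that proof
therefore give, for almost every $t$,
\[
\dot\mu\le\eta\big(\|v\|_1+3\gamma-\varepsilon L\big),\qquad
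\tfrac{d}{dt}\|v\|_1\le-\gamma\|v\|_1+5\eta L+7\eta\gamma .
\]
Hence $\dot\Psi\le4\gamma-\varepsilon L/2$, and the time average of $\mu$ has upper
limit at most $8\varepsilon$. Adding the two bounds, as in \eqref{eq:split}, proves (b).
\end{proof}

\subsection{Comparison with Previous Work}\label{sec:compare}

For adversarial rewards, the memoryless protocol of \cite{LA} has external regret
$O(\sqrt{T\log K})$ when $T\le(\frac12-\delta)\log_5n$, for any fixed $\delta>0$. The
same paper shows that this protocol can have linear regret once
$T\ge\widetilde\Omega(\sqrt n)$. For stationary rewards, \cite{CKV} obtains average
external regret $O(\varepsilon)$ with a population that is exponential in
$1/\varepsilon^2$. Theorem~\ref{thm:upper} gives average \emph{swap} regret
$O(\varepsilon)$ with $O(K^5/\varepsilon^6)$ agents, at every horizon beyond
$\widetilde O(K^2/\varepsilon^4)$. It uses one remembered arm.
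Theorem~\ref{thm:lower} shows that some memory is necessary, even with an exponentially
large population and a fixed reward sequence.

Exponential weights are known to allow linear swap regret \cite{SL}, and the papers
\cite{V07,V08} give failures for particular classes of dynamics, such as monotone ones.
Theorems~\ref{thm:lower} and~\ref{thm:selfplay}(a) cover every memoryless rule with a
bounded sample. They need only three arms, and the gap is uniform over all such rules.

Several ingredients of the lower bounds have precedents. Hart and Mas-Colell \cite{HM03}
used the trace of a Jacobian to show that uncoupled dynamics cannot guarantee
convergence to Nash equilibrium. Liouville's formula was used in \cite{FVLMP} to rule
out convergence to mixed Nash equilibria. The view of a no-regret learner as an
input--output system appears in \cite{CP}. The fact that gradient dynamics control
deviations of gradient type, such as symmetric linear maps, appears in
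\cite{Ahunbay,CDLWZ}. Lemma~\ref{lem:twist} exploits the antisymmetric part.

\section{Discussion}\label{sec:discussion}

A memoryless population can store information only in how popular each arm is. Its
response to the rewards is then tied to its current play, and an adversary can exploit
this by moving the rewards in a circle. Marked agents break the tie. They form an
$O(\varepsilon)$ fraction of the group on average, so their numbers can change by large
factors with little direct effect on play. In social terms, it suffices that a few
individuals say which option they left as well as which one they chose.

Several questions remain. The exponents in Theorem~\ref{thm:upper} are not shown to be
optimal, and $T^{3/4}$ is worse than the centralized rate $\sqrt T$. We do not know
whether $o(K^2)$ states per agent allow polynomial bounds. For populations that are not
exponentially large, Theorem~\ref{thm:lower} uses an adaptive adversary.
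Theorem~\ref{thm:selfplay}(a) concerns the mean dynamics, and its games use a particular
law for the payoff noise. Finally, all our results assume identical agents and uniform
sampling. On a sparse network the spatial arrangement of arms could itself serve as
memory.

\section{Conclusions}\label{sec:conclusions}

We determined whether a group of agents that keep no statistics can have vanishing swap
regret. With three or more arms, every memoryless protocol that samples a bounded number
of peers has linear swap regret, and its mean dynamics stay away from correlated
equilibrium in some symmetric game. One remembered arm and one observed peer per round
give arbitrarily small average swap regret, with polynomially many agents and rounds.

\end{document}
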